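\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,indentfirst}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem*{Ass}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Leader-Follower Linear-Quadratic Stochastic Games on Arbitrary Graphons: Equilibria and Superexponential Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study linear-quadratic stochastic games between a leader and a continuum of followers who share their coefficients and interact through a graphon. Chen and Shi constructed a Stackelberg-Nash equilibrium when the graphon has constant degree, a monotonicity condition holds, and two auxiliary Riccati equations are solvable. We replace these hypotheses by a necessary and sufficient one. In their model, with positive definite control weights and on any graphon, an optimistic equilibrium exists if and only if some control of the leader admits a Nash response, and the leader's equilibrium control is unique. For constant coefficients, there is exactly one equilibrium for every horizon outside a discrete set. If the followers' game has no conjugate time, we solve the leader's operator Riccati equation and obtain feedback formulas, also when the followers observe the leader.

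On a general graphon the leader's problem is infinite dimensional. When the followers' game is well posed and the leader's cost is uniformly convex, a Krylov compression of rank $O(k)$ gives the leader's control with error $O((c/k)^k)$, for all but boundedly many $k$. No smoothness of the graphon is needed. For a one-parameter family of games and surrogates independent of the parameter, we prove a lower bound on every graphon that matches the error of the compression up to a factor exponential in $k$.
\end{abstract}

\section{Introduction}

Mean-field games \cite{LL,HMC} describe large populations in which all players react to one average. In a graphon game the average depends on the player's position in a dense network. Such games go back to Parise and Ozdaglar \cite{PO} in the static case and to Caines and Huang \cite{CH} in the dynamic case. Aurell et al.\ \cite{ACL} formulated the {\it linear-quadratic} (LQ) case on a Fubini extension. Interventions by a planner are studied in \cite{PO,NT}. Dimension reduction on graphons has mostly relied on invariant subspaces and low-rank spectral approximation; see Gao and Caines \cite{GC}, Gao et al.\ \cite{GCH}, Xu et al.\ \cite{XGHG}, and Masuda and Eldo \cite{ME}. Klopp and Noskov \cite{KN} compare a low-rank method with conjugate gradients for static interventions.

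Stochastic LQ Stackelberg games were studied by Yong \cite{Y02}, and with a large homogeneous population by Moon and Ba\c{s}ar \cite{MB}. Chen and Shi \cite{CS1} introduced the version in which the followers play a graphon game. Their main result, \cite[Theorem 4.8]{CS1}, constructs a Stackelberg-Nash equilibrium. Besides the usual boundedness, continuity and sign conditions (A1)--(A2), it has three groups of hypotheses. Condition (A3) is a monotonicity condition, which requires weak coupling, control in the diffusion, and at least twice as many controls as states. Condition (A4) requires the degree $\int_IG(u,u')\lambda(\dd u')$ to be constant. Finally, two Riccati equations are assumed to be solvable, with certain matrices invertible.

In \cite{CS2} the same authors let the leader enter the followers' dynamics, allow indefinite weights, and prove a finite-player approximation. The equilibrium result there, \cite[Theorem 4.4]{CS2}, again assumes Riccati solvability. Its leader's equation has the fixed size $2n_1+n_2$, where $n_1$ and $n_2$ are the state dimensions of a follower and of the leader. In \cite{CS3} they extend the sufficient monotonicity conditions for graphon-aggregated forward-backward equations. We know of no earlier solution of the leader's problem in these models on a general graphon.

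The difficulty is easy to describe. The leader interacts with the average $\int_IX^{f,u}\lambda(\dd u)$ of the followers' states. The equation for this average contains the average of $GX^f$, whose equation contains the average of $G^2X^f$, and so on. Condition (A4) closes the chain at its first step. After the preliminaries and the formulation in Sections 2 and 3, we solve the whole chain in Section 4. Section 5 determines the cost of cutting it after $k$ steps, and Section 6 concludes.

Our contributions are the following. The followers' coefficients are independent of the label $u$ throughout.

(1) In the model of \cite{CS1}, with positive definite control weights, we give a necessary and sufficient condition for an optimistic equilibrium to exist on an arbitrary graphon. It uses neither (A3), nor (A4), nor the two Riccati equations. When the followers' game has no conjugate time, solvability of the leader's Riccati equation becomes a conclusion, and we obtain feedback formulas under the information structures of both \cite{CS1} and \cite{CS2} (Theorem \ref{main}).

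(2) Suppose that the followers' game is well posed and the leader's cost is uniformly convex; the weights may be indefinite. Then, for all but boundedly many $k$, a problem of dimension $O(k)$ gives the leader's control up to $O((c/k)^k)$, with a loss $O((c/k)^{2k})$ (Theorem \ref{upper}). By comparison, keeping the $k$ dominant eigenvalues can leave an error of order $k^{-2}$ (Remark \ref{truncation}).

(3) For a family of scalar games and every graphon, we determine the best uniform error of a surrogate with $k$ types, up to a factor $3\cdot81^k$ (Theorem \ref{lower}). For $k=1$ it is comparable to the variance of the degree. Thus (A4) is exactly the condition under which one type suffices for this family. The worst case over graphons is $k^{-k}e^{O(k)}$.

Several tools are classical. These are the linearization of a nonsymmetric Riccati equation \cite{MY}, the enlarged state of the leader \cite{Y02}, and the separation of mean and fluctuation \cite{Y13}; the last two are also used in \cite{CS1}. Our compression is the Lanczos method, whose relation to Gauss quadrature is described in \cite{GM}. That a Hilbert--Schmidt bound makes Krylov methods converge superlinearly is an idea of Winther \cite{W}. The positivity argument in our lower bound is of the kind used in rational approximation of Markov functions \cite{Go}.

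\section{Preliminaries}

\subsection{Graphon theory}

Let $I=[0,1]$, let $(I,\mathcal I,\lambda)$ extend the Lebesgue probability space, and write $L^2=L^2(I,\lambda)$. A {\it graphon} is a symmetric measurable function $G:I^2\to[0,1]$ \cite{L}, and $\mathcal W_0$ is the set of graphons. More generally, a {\it kernel} is a real symmetric function with $\iint G^2\,\dd\lambda\,\dd\lambda\le1$. We identify it with the compact self-adjoint operator $Gf(u)=\int_IG(u,u')f(u')\lambda(\dd u')$.

Let $\one$ be the constant function $1$. Its spectral measure $\mu_G$ is the purely atomic probability measure on $[-1,1]$ given by $\int f\,\dd\mu_G=\ip{\one}{f(G)\one}$. As in graph theory \cite{Ro}, the atoms of $\mu_G$ are called the {\it main eigenvalues} of $G$.

\begin{dfn}\label{krylov}
Let $V_0=\{0\}$, let $V_1\subset L^2$ be a finite-dimensional subspace, and put $V_{k+1}=V_k+GV_k$ for $k\ge1$. Let $\Pi_k$ be the orthogonal projection onto $V_k$ and $\Pi_k^\perp=\Id-\Pi_k$. Define
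\[
G_k=\Pi_kG\Pi_k,\qquad O_k=\Pi_k^\perp G\Pi_k,\qquad \beta_k=\|O_k\|,\qquad \rho_k=\beta_1\cdots\beta_k,\qquad \rho_0=1.
\]
The kernel $G_k$ is the $k$-th {\it Krylov compression} of $G$. Its rank is at most $k\dim V_1$.
\end{dfn}

\begin{prp}\label{lanczos}
Let $G$ be a kernel and $k\ge1$.

(1) We have $O_k=(\Pi_{k+1}-\Pi_k)G(\Pi_k-\Pi_{k-1})$ and $\|O_k\pm O_k^*\|=\beta_k$. Moreover,
\begin{equation}\label{HS}
\sum_{j\ge1}\beta_j^2\le\frac12,\qquad \rho_k^2\le(2k)^{-k}.
\end{equation}

(2) If $V_1=\R\one$, then $\rho_k^2$ is the minimum of $\int\omega^2\dd\mu_G$ over monic real polynomials $\omega$ of degree $k$. In particular, $\rho_1^2$ is the variance of the degree $G\one$, and $\rho_k=0$ if and only if $G$ has at most $k$ main eigenvalues.
\end{prp}

\begin{proof}
(1) The formula follows from $GV_{k-1}\subset V_k$ and $GV_k\subset V_{k+1}$. The norm identity holds because $O_k$ and $O_k^*$ have orthogonal initial spaces and orthogonal ranges. All the $O_j$ and $O_j^*$ are distinct blocks of $G$, whose Hilbert--Schmidt norm is at most $1$. This gives the first inequality, and the arithmetic-geometric mean inequality gives the second.

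(2) Since $G^{k-1}\one\in V_k$, we have $\Pi_k^\perp G^k\one=O_k\Pi_{k-1}^\perp G^{k-1}\one$. The space $V_k\ominus V_{k-1}$ has dimension at most one, so by induction $\|\Pi_k^\perp G^k\one\|=\rho_k$. This is the distance from $G^k\one$ to the span of $\one,\dots,G^{k-1}\one$.
\end{proof}

\subsection{Rich Fubini extension}

As in \cite{ACL,CS1}, we work on a rich Fubini extension $(\Omega\times I,\mathcal F\boxtimes\mathcal I,\mathbb P\boxtimes\lambda)$. It carries jointly measurable, essentially pairwise independent pairs $(x_0^{f,u},W^{f,u})$, and a pair $(x_0^l,W^l)$ independent of this whole family. In each pair the second entry is a scalar Brownian motion independent of the first. The initial states are square integrable, and $\int_I\E|x_0^{f,u}|^2\lambda(\dd u)<\infty$.

Let $\mathbb F^l$ be the filtration of $(x_0^l,W^l)$. We treat two choices of the public information $\mathbb F^0$.
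\begin{itemize}
\item[] {\bf Case P} (private, as in \cite{CS1}): $\mathbb F^0$ is trivial. We set $\iota=0$.
\item[] {\bf Case C} (common, as in \cite{CS2}): $x_0^l$ is deterministic and $\mathbb F^0=\mathbb F^l$. We set $\iota=1$.
\end{itemize}
Follower $u$ has the filtration $\mathbb F^u$ generated by $\mathbb F^0$ and $(x_0^{f,u},W^{f,u})$. All filtrations are completed. We write $\bar Y_t=\E[Y_t\,|\,\mathcal F_t^0]$.

\begin{prp}\label{ELLN}
If $Y$ is integrable on the Fubini extension and $Y^u$ is $\mathcal F_t^u$-measurable for a.e.\ $u$, then $\int_IY^u\lambda(\dd u)=\int_I\E[Y^u|\mathcal F_t^0]\lambda(\dd u)$ a.s.
\end{prp}

\begin{proof}
The $Y^u$ are essentially pairwise conditionally independent given $\mathcal F_t^0$, which is countably generated up to null sets. The statement is therefore the conditional exact law of large numbers \cite{Su,QSZ}.
\end{proof}

\section{Problem formulation}

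\subsection{Notations}

Time arguments are often omitted, and $K$ denotes a constant that may change from line to line. We write $R\gg0$ if the matrix function $R$ is uniformly positive definite. Set
\[
\mathcal H=L^2(I;\R^{n_1}),\qquad \mathcal V=L^2_{\mathbb F^0}(0,T;\R^{m_2}),\qquad \Z=L^2_{\mathbb F^0}(0,T;\R^{n_1})\times L^2_{\mathcal F^0_T}(\R^{n_1}).
\]
An element of $\Z$ records a path and a terminal value, and continuous processes are embedded in $\Z$ in this way. We identify $L^2(I;\Z)$ with $L^2\otimes\Z$, on which operators on either factor act. For $w\in L^2$ and $m\in L^2\otimes\Z$, we put $\ip wm=\int_Iw(u)m^u\lambda(\dd u)\in\Z$.

\subsection{Formulation of the problem}

The leader's admissible set is $\mathcal U^l=L^2_{\mathbb F^l}(0,T;\R^{m_2})$. The set $\mathcal U^f$ consists of the jointly measurable, square-integrable, $\R^{m_1}$-valued profiles $\alpha^f$ such that $\alpha^{f,u}$ is $\mathbb F^u$-progressive. Fix a kernel $G$ and a weight $w\in L^2$. The states satisfy
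\begin{equation}\label{state}
\begin{cases}
\dd X^{f,u}=(AX^{f,u}+B\alpha^{f,u}+C\zeta^u+b)\dd t+(DX^{f,u}+E\alpha^{f,u}+F\zeta^u+\sigma)\dd W^{f,u},\\
\dd X^l=(A^lX^l+B^l\alpha^l+C^lM+b^l)\dd t+(D^lX^l+E^l\alpha^l+F^lM+\sigma^l)\dd W^l,\\
X_0^{f,u}=x_0^{f,u}\in\R^{n_1},\qquad X_0^l=x_0^l\in\R^{n_2},
\end{cases}
\end{equation}
where
\[
\zeta^u=(GX^{f,u},\bar X^l,\bar\alpha^l),\qquad M=\int_Iw(u)X^{f,u}\lambda(\dd u).
\]
Writing $(X,a)=(X^{f,u},\alpha^{f,u})$ and $U=(X^l,M)$, the costs are
\begin{align*}
J^{f,u}&=\frac12\E\Big[\int_0^T\big\{X^\top(QX+2Q_\zeta\zeta^u)+a^\top(Ra+2R_\zeta\zeta^u)\big\}\dd t+X_T^\top(HX_T+2H_\zeta\zeta_T^u)\Big],\\
J^l&=\frac12\E\Big[\int_0^T\big\{U^\top Q^lU+\alpha^{l\top}R^l\alpha^l\big\}\dd t+U_T^\top H^lU_T\Big].
\end{align*}
The last $m_2$ columns of $H_\zeta$ vanish. We have left out of $J^{f,u}$ the terms that follower $u$ cannot influence.

\begin{Ass}[H1]
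The coefficients are deterministic and independent of $u$. The matrices are bounded and measurable, the vectors $b,\sigma,b^l,\sigma^l$ are square integrable, and $Q,R,H,Q^l,R^l,H^l$ are symmetric.
\end{Ass}

\begin{Ass}[H2]
With $\hat R=R+E^\top PE$ and $\Theta=-\hat R^{-1}(B^\top P+E^\top PD)$, the equation
\begin{equation}\label{ric}
\dot P+PA+A^\top P+D^\top PD+Q-\Theta^\top\hat R\Theta=0,\qquad P_T=H,
\end{equation}
has a symmetric solution on $[0,T]$ such that $\hat R\gg0$.
\end{Ass}

\begin{Ass}[H3]
$Q^l\ge0$, $H^l\ge0$ and $R^l\gg0$.
\end{Ass}

{\it Assumptions (H1) and (H2) are in force from now on.} By \cite{SLY}, (H2) is equivalent to uniform convexity of a single follower's cost in that follower's control. It holds, with $P\ge0$, whenever $Q,H\ge0$ and $R\gg0$.

The model of \cite{CS1} is Case P with $w=\one$, $R_\zeta=0$, and $C,F$ acting only on $GX^{f,u}$. Indeed, $X^l$ is then independent of $X^{f,u}$ and can be replaced by its mean in the cross terms. Conditions (A1)--(A2) of \cite{CS1}, with the control weights invertible as they are there, imply (H1)--(H3). The model of \cite{CS2} with label-independent coefficients belongs to Case C.

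\begin{dfn}
A profile $\alpha^f\in\mathcal U^f$ is a {\it Nash response} to $\alpha^l$ if, for a.e.\ $u$, $\alpha^{f,u}$ minimizes $J^{f,u}$ over $L^2_{\mathbb F^u}(0,T;\R^{m_1})$ with $\zeta^u$ held fixed. A {\it Stackelberg-Nash equilibrium} is a pair that minimizes $J^l$ among all $(\alpha^l,\alpha^f)$ in which $\alpha^f$ is a Nash response to $\alpha^l$.
\end{dfn}

Profiles that agree a.e.\ are identified. If every control has exactly one Nash response, this is the equilibrium of \cite{CS1}. Otherwise it is the usual optimistic extension.

\subsection{Existence and uniqueness of the state}

\begin{prp}\label{stateprop}
For every admissible pair, (\ref{state}) has a unique adapted square-integrable solution. With $m^u=\bar X^{f,u}$, we have $m\in L^2\otimes\Z$, $GX^f=Gm$ and $M=\ip wm$.
\end{prp}

\begin{proof}
For any solution, $u\mapsto m^u$ is weakly measurable by the Fubini property, hence measurable because $\Z$ is separable. Proposition \ref{ELLN} gives the two identities. Conditioning on $\mathcal F^0_t$ removes the integrals against $W^{f,u}$. So $(m,\bar X^l)$ solves a closed linear forward equation in $\mathcal H\times\R^{n_2}$ with bounded coefficients, which Picard iteration solves uniquely. Insert the resulting aggregates into (\ref{state}). This gives linear equations with prescribed inputs, which are uniquely solvable on the Fubini extension as in \cite[Section 3.3]{CS1}. The conditional means of their solutions satisfy the same equations as $(m,\bar X^l)$, so the aggregates are consistent.
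\end{proof}

\section{Solving the Stackelberg game on an arbitrary graphon}

\subsection{The followers' problem}

Put $\xi(u)=\E x_0^{f,u}$ and
\begin{gather*}
N=E^\top PF+R_\zeta,\qquad \hat A=A+B\Theta,\qquad \hat B=-B\hat R^{-1}B^\top,\qquad \hat C=C-B\hat R^{-1}N,\\
\hat Q=Q_\zeta+PC+D^\top PF+\Theta^\top N,\qquad \hat b=b-B\hat R^{-1}E^\top P\sigma,\qquad \hat g=Pb+(D+E\Theta)^\top P\sigma.
\end{gather*}

\begin{lemma}\label{best}
Let $\zeta^u$ be $\mathbb F^0$-progressive and square integrable, with square-integrable terminal value. Let $(\varphi^u,q^u)$ be the $\mathbb F^0$-adapted solution of
\begin{equation}\label{phi}
\dd\varphi^u=-(\hat A^\top\varphi^u+\hat Q\zeta^u+\hat g)\dd t+q^u\dd W^l,\qquad \varphi_T^u=H_\zeta\zeta_T^u,
\end{equation}
where $q^u=0$ in Case P. The unique best response of follower $u$ is
\begin{equation}\label{feedback-f}
\alpha^{f,u}=\Theta X^{f,u}-\hat R^{-1}(B^\top\varphi^u+N\zeta^u+E^\top P\sigma),
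\end{equation}
and the conditional mean of the resulting state solves
\begin{equation}\label{mean}
\dot m^u=\hat Am^u+\hat B\varphi^u+\hat C\zeta^u+\hat b,\qquad m_0^u=\xi(u).
\end{equation}
\end{lemma}

\begin{proof}
Let $X$ be the state under a control $a$, and apply It\^o's formula to $\frac12X^\top PX+X^\top\varphi^u$. There is no covariation between $X$ and $\varphi^u$. By (\ref{ric}) and (\ref{phi}), $J^{f,u}$ equals a quantity independent of $a$ plus
\[
\frac12\E\int_0^T\Big|\hat R^{1/2}\big(a-\Theta X+\hat R^{-1}(B^\top\varphi^u+N\zeta^u+E^\top P\sigma)\big)\Big|^2\dd t.
\]
This vanishes exactly for (\ref{feedback-f}). Conditioning the closed-loop equation gives (\ref{mean}).
\end{proof}

Write $v=\bar\alpha^l\in\mathcal V$. The leader's conditional mean satisfies
\begin{equation}\label{lmean}
\dd\bar X^l=(A^l\bar X^l+B^lv+C^lM+b^l)\dd t+\iota s\,\dd W^l,\qquad s:=D^l\bar X^l+E^lv+F^lM+\sigma^l,
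\end{equation}
with $\bar X_0^l=\E x_0^l$. Given $z,M\in\Z$ and $v\in\mathcal V$, solve in turn (\ref{lmean}), (\ref{phi}) and (\ref{mean}) with $\zeta^u=(z,\bar X^l,v)$. The outcome has the form
\[
m^u=\mathcal Kz+\mathcal NM+\mathcal Bv+\mathcal E\xi(u)+r,
\]
where $r\in\Z$ and $\mathcal K,\mathcal N,\mathcal B,\mathcal E$ are bounded linear maps into $\Z$. None of them depends on $G$ or $u$. The consistency conditions $z=Gm^u$ and $M=\ip wm$ therefore read
\begin{equation}\label{consistency}
\A_Gm=\one\otimes\mathcal Bv+f_0,
\end{equation}
where $f_0=\one\otimes r+\mathcal E\xi$ and
\begin{equation}\label{AG}
\A_Gm:=m-(G\otimes\mathcal K)m-\one\otimes\mathcal N\ip wm.
\end{equation}
Equivalently, $x=(m,\bar X^l)\in\mathcal H\times\R^{n_2}$ and $\varphi\in\mathcal H$ solve the forward-backward system
\begin{equation}\label{FB}
\begin{cases}
\dd x=(\mathsf Ax+\mathsf B\varphi+\mathsf Cv+\mathsf b)\dd t+\iota\,\mathsf es\,\dd W^l,\qquad s=\mathsf Dx+E^lv+\sigma^l,\\
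\dd\varphi=-(\hat A^\top\varphi+\mathsf Lx+\mathsf Jv+\mathsf g)\dd t+q\,\dd W^l,\qquad \varphi_T=\mathsf Fx_T,
\end{cases}
\end{equation}
with $x_0=(\xi,\E x_0^l)$. Here $\mathsf ey=(0,y)$, $\mathsf B\varphi=(\hat B\varphi,0)$, $\mathsf b=(\hat b,b^l)$ and $\mathsf g=\hat g$. For $x=(m,y)$ and $\zeta=(Gm,y,v)$, the other coefficients are defined by
\begin{gather*}
\mathsf Ax+\mathsf Cv=\big(\hat Am+\hat C\zeta,\;A^ly+B^lv+C^l\ip wm\big),\\
\mathsf Dx=D^ly+F^l\ip wm,\qquad \mathsf Lx+\mathsf Jv=\hat Q\zeta,\qquad \mathsf Fx=H_\zeta\zeta.
\end{gather*}
The {\it homogeneous system} is (\ref{FB}) with $\mathsf b,\mathsf g,\sigma^l$ set to zero.

\begin{prp}\label{nash}
For each $\alpha^l\in\mathcal U^l$, formula (\ref{feedback-f}) gives a bijection between the solutions $m\in L^2\otimes\Z$ of (\ref{consistency}) and the Nash responses to $\alpha^l$.
\end{prp}

\begin{proof}
By Proposition \ref{stateprop} and Lemma \ref{best}, a Nash response has the form (\ref{feedback-f}), and the conditional mean of its state solves (\ref{consistency}). Conversely, a solution $m$ determines $\zeta$ and $\varphi$, which have product-measurable versions. The closed-loop states then have conditional mean $m$. By Proposition \ref{ELLN} they reproduce $\zeta$ and $M$, so the profile is a Nash response.
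\end{proof}

Let the operators $S_t,\Psi_t$ solve the linear terminal value problem
\begin{equation}\label{shoot}
\dot S=\mathsf AS+\mathsf B\Psi,\qquad \dot\Psi=-\hat A^\top\Psi-\mathsf LS,\qquad S_T=\Id,\quad \Psi_T=\mathsf F.
\end{equation}

\begin{dfn}
The followers' game is {\it well posed} if $\A_G$ is invertible. A time $t\in[0,T]$ is {\it conjugate} if $S_t$ is not injective.
\end{dfn}

\begin{prp}\label{wellposed}
(1) If there is no conjugate time, the followers' game is well posed. Moreover, the homogeneous system on $[t,T]$ is uniquely solvable for every deterministic $x_t$ and every $v$, and
\begin{equation}\label{apriori}
\sup_{t\le\tau\le T}\E\big[|x_\tau|^2+|\varphi_\tau|^2\big]\le K\big(|x_t|^2+\|v\|^2\big),
\end{equation}
with $K$ independent of $t$.

(2) In Case P, $\A_G-\Id$ is compact, and the following are equivalent: the followers' game is well posed; $0$ is not conjugate; every $\alpha^l$ has exactly one Nash response.

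(3) If the matrix coefficients are constant in time, there are finitely many conjugate times.
\end{prp}

\begin{proof}
The operators $\mathsf L$, $\mathsf F$ and $\mathsf A-\operatorname{diag}(\hat A,0)$ factor through the compact map $(m,y)\mapsto(Gm,\ip wm,y)$. Let $\Phi_t$ be the propagator of $\operatorname{diag}(\hat A,0)$ with $\Phi_T=\Id$. Variation of constants shows that $\Psi_t$ is compact, and then that $\Phi_t^{-1}S_t-\Id$ is compact. Hence $S_t$ is invertible unless $t$ is conjugate.

(1) The function $\hat P=\Psi S^{-1}$ is Lipschitz on $[0,T]$ and satisfies
\[
\dot{\hat P}+\hat P\mathsf A+\hat A^\top\hat P+\hat P\mathsf B\hat P+\mathsf L=0,\qquad \hat P_T=\mathsf F.
\]
The substitution $\chi=\varphi-\hat Px$, $q'=q-\iota\hat P\mathsf es$ turns the backward equation into
\[
\dd\chi=-\big[(\hat A^\top+\hat P\mathsf B)\chi+(\mathsf J+\hat P\mathsf C)v+\mathsf g+\hat P\mathsf b\big]\dd t+q'\dd W^l,\qquad \chi_T=0,
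\]
which does not contain $x$. Solving first for $\chi$ and then for $x$ gives existence, uniqueness and (\ref{apriori}). The same argument allows arbitrary square-integrable $\mathbb F^0$-adapted terms $\mathsf b,\mathsf g,\sigma^l$ and an additive term in the terminal condition. To solve $\A_Gm=f$, write $m=f+m'$. The equation for $m'$ is (\ref{FB}) with $x_0=0$, $v=0$, and such terms depending boundedly and linearly on $f$. Thus $\A_G$ is invertible.

(2) In Case P, $\mathcal K$ and $\mathcal N$ map boundedly into $H^1(0,T;\R^{n_1})$, which embeds compactly in $\Z$. Since $G$ is compact, so is $\A_G-\Id$. Elements of $\ker\A_G$ correspond bijectively to solutions of the homogeneous system with $x_0=0$ and $v=0$. These are the functions $(S_tx_T,\Psi_tx_T)$ with $x_T\in\ker S_0$. The Fredholm alternative and Proposition \ref{nash} give the equivalences.

(3) Now $P$ solves an autonomous analytic equation. Hence the coefficients of (\ref{shoot}), and with them $S$ and $\Phi$, extend holomorphically to a complex rectangle around $[0,T]$, on which $\Phi^{-1}S-\Id$ remains compact. By the analytic Fredholm theorem \cite[Theorem VI.14]{RS}, such a family is either nowhere invertible or invertible outside a set with no accumulation point in the rectangle. The first case is excluded by $S_T=\Id$.
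\end{proof}

\begin{rmk}
The term $\mathcal N$ in (\ref{AG}) is the influence of the followers on themselves through the leader's state. Condition (A3) of \cite{CS1} does not control it. Take $G=1$, $w=\one$, scalar states, and
\[
\dd X^{f,u}=a_1\dd t+a_2\dd W^{f,u},\qquad \dd X^l=(\alpha^l+6M)\dd t,
\]
with follower cost $\frac12\E\int_0^T\{(X^{f,u}-X^l)^2+|a|^2\}\dd t$. Then (A3) and (A4) hold. The label-independent elements of $\ker\A_G$ are the solutions of $\ddot m=m-y$, $\dot y=6m$ with $m_0=y_0=\dot m_T=0$. The characteristic roots are $-2$ and $1\pm i\sqrt2$. The solution with $m_0=y_0=0$ and $\dot m_0=1$ is not a multiple of $e^{-2t}$, so $\dot m$ has arbitrarily large zeros. If $T$ is one of them, no control has a unique Nash response. Thus the uniqueness in \cite[Theorem 4.3]{CS1} has to be read with $\E X^l$ prescribed, and exceptional horizons do occur in Theorem \ref{main}(2) below as failures of well-posedness.
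\end{rmk}

\subsection{The leader's problem}

Regard $M\in\Z$ as an input in the leader's state equation. Then $J^l=\mathcal J(\alpha^l,M)$, where $\mathcal J$ is a continuous quadratic functional independent of $G$. If the followers' game is well posed, the Nash response produces $M=\mathcal T_G\alpha^l+M_G$, where
\begin{equation}\label{transfer}
\mathcal T_G\alpha=\ip w{\A_G^{-1}(\one\otimes\mathcal B\bar\alpha)},\qquad M_G=\ip w{\A_G^{-1}f_0}.
\end{equation}
The leader then minimizes
\begin{equation}\label{reduced}
J_G(\alpha):=\mathcal J(\alpha,\mathcal T_G\alpha+M_G)=\tfrac12\ip{\mathcal M_G\alpha}\alpha+\ip{\ell_G}\alpha+J_G(0),
\end{equation}
with $\mathcal M_G$ bounded and self-adjoint. We call $J_G$ {\it uniformly convex} if $\mathcal M_G\ge\delta$ for some $\delta>0$. This is automatic under (H3).

In Case P we can do without well-posedness. Let $y_1,\dots,y_d$ be a basis of the finite-dimensional space $\ker\A_G^*$, and consider the condition
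\begin{equation}\label{rank}
\big(\ip{y_i}{f_0}\big)_{i\le d}\ \text{ lies in the range of the Gram matrix of }\ \big(\mathcal B^*\ip\one{y_i}\big)_{i\le d}.
\end{equation}
It is void if $d=0$.

\begin{prp}\label{resonance}
In Case P under (H3), the following are equivalent: an equilibrium exists; some $\alpha^l$ has a Nash response; (\ref{rank}) holds. All equilibria have the same leader control.
\end{prp}

\begin{proof}
By the Fredholm alternative, (\ref{consistency}) is solvable exactly when $\ip{\mathcal B^*\ip\one{y_i}}v=-\ip{y_i}{f_0}$ for all $i$. So the last two conditions are equivalent. They are clearly necessary for the first.

Suppose that the affine space $\mathscr F$ of pairs $(\alpha^l,m)$ satisfying (\ref{consistency}) is nonempty. By (H3), $2J^l$ is the squared norm of
\[
\big((Q^l)^{1/2}U,\ (R^l)^{1/2}\alpha^l,\ (H^l)^{1/2}U_T\big)=\mathcal Y(\alpha^l,m)+Y_0,
\]
where $\mathcal Y$ is bounded and linear and $Y_0$ is fixed. The direction space of $\mathscr F$ is $\mathscr F_1+(\{0\}\times\ker\A_G)$, where
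\[
\mathscr F_1=\{(\alpha,m):\A_Gm=\one\otimes\mathcal B\bar\alpha,\ m\perp\ker\A_G\}.
\]
Since $\A_G$ has closed range, $\|m\|\le K\|\alpha\|$ on the closed subspace $\mathscr F_1$. Also $\|\alpha\|\le K\|\mathcal Y(\alpha,m)\|$. Hence $\mathcal Y\mathscr F_1$ is closed, and it stays closed when the finite-dimensional space $\mathcal Y(\{0\}\times\ker\A_G)$ is added. Therefore $\mathcal Y\mathscr F+Y_0$ is a closed affine subspace and has a unique point of least norm. The preimages of this point in $\mathscr F$ are the equilibria, and its second component determines $\alpha^l$.
\end{proof}

We turn to the feedback form and assume (H3) for the rest of this subsection. Let $P^l\ge0$ and $\Theta^l$ be given by (\ref{ric}) for the coefficients $A^l,B^l,D^l,E^l,R^l$ and the $X^l$-blocks of $Q^l,H^l$. Define $\mathsf Q,\mathsf H\ge0$ on $\mathcal H\times\R^{n_2}$ by evaluating the quadratic forms $Q^l,H^l$ at $(y,\ip wm)$. For triples $\mathbf x=(x,v,s)$ and $\mathbf x'=(x',v',s')$, put
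\[
\mathfrak b_t(\mathbf x,\mathbf x')=\E\Big[\int_t^T\big\{\ip{\mathsf Qx}{x'}+v^\top R^lv'+(1-\iota)s^\top P^ls'\big\}\dd\tau+\ip{\mathsf Hx_T}{x_T'}\Big].
\]
This form is symmetric and nonnegative. With $\check X=X^l-\bar X^l$ and $\check\alpha=\alpha^l-v$, we have
\begin{equation}\label{split}
2J^l=\mathfrak b_0(\mathbf x,\mathbf x)+\E\big[\check X_0^\top P_0^l\check X_0\big]+\E\int_0^T\big|(R^l+E^{l\top}P^lE^l)^{1/2}(\check\alpha-\Theta^l\check X)\big|^2\dd t.
\end{equation}
In Case C this is immediate, since $\check X=0$ and $\check\alpha=0$. In Case P,
\[
\dd\check X=(A^l\check X+B^l\check\alpha)\dd t+(D^l\check X+E^l\check\alpha+s)\dd W^l,
\]
and (\ref{split}) follows from It\^o's formula for $\check X^\top P^l\check X$. The cross terms vanish because $x,v,s$ are deterministic while $\check X,\check\alpha$ are centered. The feedback $\check\alpha=\Theta^l\check X$ is centered too, so it is admissible and optimal. It remains to minimize $\mathfrak b_0(\mathbf x,\mathbf x)$ subject to (\ref{FB}).

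On $(\mathcal H\times\R^{n_2})\times\mathcal H$, define
\begin{gather*}
\tilde A=\begin{pmatrix}\mathsf A&0\\0&\hat A\end{pmatrix},\quad
\tilde B=\begin{pmatrix}0&\mathsf B\\\mathsf B^*&0\end{pmatrix},\quad
\tilde Q=\begin{pmatrix}\mathsf Q&\mathsf L^*\\\mathsf L&0\end{pmatrix},\quad
\tilde H=\begin{pmatrix}\mathsf H&\mathsf F^*\\\mathsf F&0\end{pmatrix},\\
\tilde C=\begin{pmatrix}\mathsf C\\0\end{pmatrix},\quad
\tilde J=\begin{pmatrix}0\\\mathsf J\end{pmatrix},\quad
\tilde e=\begin{pmatrix}\mathsf e\\0\end{pmatrix},\quad
\tilde b=\begin{pmatrix}\mathsf b\\0\end{pmatrix},\quad
\tilde g=\begin{pmatrix}0\\\mathsf g\end{pmatrix},\quad
\tilde D=\begin{pmatrix}\mathsf D&0\end{pmatrix}.
\end{gather*}
The leader's Riccati equation is
\begin{equation}\label{ric-l}
\dot{\tilde P}+\tilde P\tilde A+\tilde A^*\tilde P+\tilde P\tilde B\tilde P+\tilde Q+\tilde D^*\Gamma\tilde D-\tilde N^*\Sigma^{-1}\tilde N=0,\qquad \tilde P_T=\tilde H,
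\end{equation}
where
\[
\Gamma=\iota\,\tilde e^*\tilde P\tilde e+(1-\iota)P^l,\qquad \Sigma=R^l+E^{l\top}\Gamma E^l,\qquad \tilde N=\tilde C^*\tilde P+\tilde J^*+E^{l\top}\Gamma\tilde D.
\]
By a solution we mean a self-adjoint Lipschitz one with $\Sigma^{-1}$ bounded. Given a solution, solve in turn the linear equations
\begin{equation}\label{closed}
\begin{cases}
\dot\eta+(\tilde A^*+\tilde P\tilde B)\eta+\tilde P\tilde b+\tilde g+\tilde D^*\Gamma\sigma^l-\tilde N^*\Sigma^{-1}(\tilde C^*\eta+E^{l\top}\Gamma\sigma^l)=0,\quad \eta_T=0,\\
\dd\tilde X=(\tilde A\tilde X+\tilde B\tilde Y+\tilde Cv+\tilde b)\dd t+\iota\,\tilde es\,\dd W^l,\quad \tilde X_0=(x_0,0),
\end{cases}
\end{equation}
in which $\tilde Y=\tilde P\tilde X+\eta$, $s=\tilde D\tilde X+E^lv+\sigma^l$ and
\begin{equation}\label{v}
v=-\Sigma^{-1}\big(\tilde N\tilde X+\tilde C^*\eta+E^{l\top}\Gamma\sigma^l\big).
\end{equation}
We write $\tilde X=(x,\psi)$ and $\tilde Y=(p,\varphi)$.

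\begin{prp}\label{riccati}
Assume (H3).

(1) If (\ref{ric-l}) has a solution, then $(x,\varphi,v)$ solves (\ref{FB}) and minimizes $\mathfrak b_0(\mathbf x,\mathbf x)$ among all solutions with initial value $x_0$.

(2) If there is no conjugate time, then (\ref{ric-l}) has a solution on $[0,T]$, and $\Sigma\ge R^l$.
\end{prp}

\begin{proof}
(1) It\^o's formula and (\ref{ric-l})--(\ref{v}) give
\begin{gather*}
\dd\tilde Y=-(\tilde A^*\tilde Y+\tilde Q\tilde X+\tilde Jv+\tilde D^*\Gamma s+\tilde g)\dd t+\iota\tilde P\tilde es\,\dd W^l,\qquad \tilde Y_T=\tilde H\tilde X_T,\\
R^lv+\mathsf C^*p+\mathsf J^*\psi+E^{l\top}\Gamma s=0.
\end{gather*}
The equations for $x$ and $\varphi$ are exactly (\ref{FB}). Let $(x',\varphi',v')$ solve the homogeneous system on $[t,T]$, with $s'=\mathsf Dx'+E^lv'$. The process $\ip p{x'}-\ip\psi{\varphi'}$ has terminal value $\ip{\mathsf Hx_T}{x'_T}$ and drift
\begin{multline*}
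-\ip{\mathsf Qx}{x'}-s^\top\Gamma\mathsf Dx'+(\mathsf C^*p+\mathsf J^*\psi)^\top v'+\iota s^\top\Gamma s'\\
=-\ip{\mathsf Qx}{x'}-v^\top R^lv'-(1-\iota)s^\top P^ls'.
\end{multline*}
Hence
\begin{equation}\label{duality}
\mathfrak b_t(\mathbf x,\mathbf x')=\E\big[\ip{p_t}{x'_t}-\ip{\psi_t}{\varphi_t'}\big].
\end{equation}
Any competitor has the form $\mathbf x+\mathbf x'$ with $x'_0=0$. As $\psi_0=0$, we get $\mathfrak b_0(\mathbf x,\mathbf x')=0$, which proves minimality.

(2) Choose $\varepsilon>0$ so small that $\Sigma\ge R^l/2$ whenever $\tilde e^*\tilde P\tilde e>-\varepsilon$. On bounded parts of this open set of self-adjoint operators, the vector field of (\ref{ric-l}) is bounded and Lipschitz, uniformly in time. Since $\tilde e^*\tilde H\tilde e\ge0$, a solution exists near $T$. It suffices to show that, on any interval $[t,T]$ of existence, $\tilde e^*\tilde P_t\tilde e\ge0$ and $\|\tilde P_t\|\le K$ with $K$ independent of $t$.

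Run the construction (\ref{closed}) on $[t,T]$ with zero inhomogeneous terms and an arbitrary deterministic initial value $\tilde x=(x_t,\psi_t)$. Identity (\ref{duality}) remains valid. Put $j=\mathfrak b_t(\mathbf x,\mathbf x)$, so that $\|v\|^2\le Kj$. Taking $\mathbf x'=\mathbf x$ gives
\begin{equation}\label{value}
j=\ip{p_t}{x_t}-\ip{\psi_t}{\varphi_t},\qquad \ip{\tilde P_t\tilde x}{\tilde x}=j+2\ip{\psi_t}{\varphi_t}.
\end{equation}
With $\psi_t=0$ this proves $\tilde e^*\tilde P_t\tilde e\ge0$. By (\ref{apriori}), $|\varphi_t|\le K(|\tilde x|+\sqrt j)$. Next let $\mathbf x'$ be the solution with $x_t'=x_t$ and $v'=0$. Then (\ref{duality}), (\ref{apriori}) and the Cauchy--Schwarz inequality for $\mathfrak b_t$ give
\[
|\ip{p_t}{x_t}|\le K|\tilde x|\big(|\tilde x|+\sqrt j\big).
\]
The first identity in (\ref{value}) now yields $j\le K|\tilde x|(|\tilde x|+\sqrt j)$, and so $j\le K|\tilde x|^2$. The second yields $|\ip{\tilde P_t\tilde x}{\tilde x}|\le K|\tilde x|^2$. Since $\tilde P_t$ is self-adjoint, $\|\tilde P_t\|\le K$.
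\end{proof}

\subsection{Stackelberg-Nash equilibrium}

\begin{thm}\label{main}
Assume (H1) and (H2), and let $G$ be any graphon or, more generally, any kernel.

(1) In Case P or C, suppose that the followers' game is well posed and $J_G$ is uniformly convex. Then there is exactly one Stackelberg-Nash equilibrium, and the leader's control is $\hat\alpha_G=-\mathcal M_G^{-1}\ell_G$.

(2) In Case P under (H3), an equilibrium exists if and only if some control of the leader has a Nash response, that is, if and only if (\ref{rank}) holds. The leader's equilibrium control is unique. If $0$ is not conjugate, there is exactly one equilibrium. If the matrix coefficients are constant, with $Q,H\ge0$ and $R>0$, this is so for every $T$ outside a locally finite set.

(3) In Case P or C under (H3), suppose that there is no conjugate time. Then (\ref{ric-l}) is solvable, and the unique equilibrium is
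\begin{equation}\label{equilibrium}
\begin{aligned}
\hat\alpha^l&=-\Sigma^{-1}\big(\tilde N\tilde X+\tilde C^*\eta+E^{l\top}\Gamma\sigma^l\big)+\Theta^l(X^l-\bar X^l),\\
\hat\alpha^{f,u}&=\Theta X^{f,u}-\hat R^{-1}\big(B^\top\varphi^u+N\zeta^u+E^\top P\sigma\big),
\end{aligned}
\end{equation}
where $(\eta,\tilde X)$ solves (\ref{closed}) and $\varphi$ is the second component of $\tilde P\tilde X+\eta$. Even if conjugate times are present, (\ref{equilibrium}) is an equilibrium whenever (\ref{ric-l}) is solvable.
\end{thm}

\begin{proof}
Part (1) follows from Proposition \ref{nash} and (\ref{reduced}). Part (2) follows from Propositions \ref{resonance} and \ref{wellposed}(2)--(3) and from part (1); for constant coefficients, note that $S_t$ depends only on $T-t$. Part (3) follows from (\ref{split}), Propositions \ref{nash}, \ref{wellposed}(1) and \ref{riccati}, and part (1).
\end{proof}

\section{Finite-dimensional reduction of the leader's problem}

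\subsection{Error estimates for the Krylov compression}

In this subsection $V_1$ is any finite-dimensional subspace containing $\one$ and $w$.

\begin{thm}\label{upper}
In Case P or C, assume the hypotheses of Theorem \ref{main}(1). Let $\Lambda\ge\max\{1,\|\A_G^{-1}\|\}$, $\kappa\ge\|\mathcal K\|$ and $\mathcal M_G\ge\delta>0$. Put $\varepsilon_k=(2\Lambda\kappa)^k\rho_k$ and $c=2\Lambda^2\kappa^2$. There are constants $K,\varepsilon_*>0$, depending only on $T$, the coefficients, the initial data, $w$, $\kappa$, $\Lambda$ and $\delta$, with the following property. If
\begin{equation}\label{good}
2\Lambda\kappa\beta_k\le1\quad\text{and}\quad\varepsilon_k\le\varepsilon_*,
\end{equation}
then the game on $G_k$ has exactly one equilibrium, and
\begin{equation}\label{error}
\|\hat\alpha_{G_k}-\hat\alpha_G\|\le K\varepsilon_k\big(\varepsilon_k+\|\Pi_1^\perp\xi\|\big),\qquad
J_G(\hat\alpha_{G_k})-J_G(\hat\alpha_G)\le K\|\hat\alpha_{G_k}-\hat\alpha_G\|^2.
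\end{equation}
Condition (\ref{good}) fails for at most $K$ values of $k$. In particular, let $V_1$ be spanned by $\one$, $w$ and the components of $\xi$. Then $\dim V_k\le(n_1+2)k$, and under (\ref{good})
\[
\|\hat\alpha_{G_k}-\hat\alpha_G\|\le K(c/k)^k,\qquad J_G(\hat\alpha_{G_k})-J_G(\hat\alpha_G)\le K(c/k)^{2k}.
\]
\end{thm}

The operator $\A_G$ need not be self-adjoint, and its two coupling terms need not commute. The following lemma uses only its block tridiagonal form.

\begin{lemma}\label{decay}
Let $\Z$ be any Hilbert space, and define $\A_G$ by (\ref{AG}) with bounded operators $\mathcal K,\mathcal N$ and $\|\mathcal K\|\le\kappa$. Suppose that $\A_G$ and $\A_{G_k}$ have inverses of norm at most $\Lambda'$, and put $\varepsilon=(\Lambda'\kappa)^k\rho_k$. Then
\[
\big\|\ip w{(\A_G^{-1}-\A_{G_k}^{-1})f}\big\|\le\Lambda'\|w\|\,\|f\|\cdot
\begin{cases}\varepsilon^2,&f\in V_1\otimes\Z,\\(1+\Lambda'\kappa)\,\varepsilon,&f\in L^2\otimes\Z.\end{cases}
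\]
\end{lemma}

\begin{proof}
Let $\A$ be $\A_G^*$ with $1\le j\le k$, or $\A_{G_k}$ with $1\le j\le k-1$. Since $\one,w\in V_1$, the term containing $\mathcal N$ commutes with $\Pi_j^\perp$. The commutator of $G$, respectively $G_k$, with $\Pi_j^\perp$ is $O_j^*-O_j$. By Proposition \ref{lanczos}, the commutator $[\A,\Pi_j^\perp]$ therefore has norm at most $\kappa\beta_j$ and vanishes on $V_{j-1}\otimes\Z$. If $\A y\in V_1\otimes\Z$, it follows that
\[
\A\Pi_j^\perp y=[\A,\Pi_j^\perp]\Pi_{j-1}^\perp y,\qquad\text{so}\qquad \|\Pi_j^\perp y\|\le\Lambda'\kappa\beta_j\|\Pi_{j-1}^\perp y\|.
\]
By induction,
\begin{equation}\label{tail}
\|\Pi_j^\perp y\|\le(\Lambda'\kappa)^j\rho_j\|y\|,
\end{equation}
which also holds for $j=0$.

Take a unit vector $h\in\Z$, and set $y=(\A_G^*)^{-1}(w\otimes h)$ and $m=\A_{G_k}^{-1}f$. Then $\|y\|\le\Lambda'\|w\|$, $\|m\|\le\Lambda'\|f\|$, and
\begin{equation}\label{resolvent}
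\ip{w\otimes h}{\A_G^{-1}f-m}=\ip y{((G-G_k)\otimes\mathcal K)m},\qquad G-G_k=G\Pi_k^\perp+O_k.
\end{equation}
If $f\in V_1\otimes\Z$, then $m\in V_k\otimes\Z$, because $\A_{G_k}$ commutes with $\Pi_k$. Only $O_k=\Pi_k^\perp O_k\Pi_{k-1}^\perp$ contributes, and the pairing is at most $\kappa\beta_k\|\Pi_k^\perp y\|\,\|\Pi_{k-1}^\perp m\|$ in modulus. Applying (\ref{tail}) to both factors gives the first bound. For general $f$, move the self-adjoint operator $G-G_k$ onto $y$. The pairing in (\ref{resolvent}) is then at most $\kappa(\|\Pi_k^\perp y\|+\beta_k\|\Pi_{k-1}^\perp y\|)\|m\|$, and (\ref{tail}) gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $G^\circ=G-O_k-O_k^*=G_k+\Pi_k^\perp G\Pi_k^\perp$. By (\ref{good}), $\|\A_{G^\circ}-\A_G\|\le\kappa\beta_k\le1/(2\Lambda)$. Hence $\A_{G^\circ}$ is invertible and $\|\A_{G^\circ}^{-1}\|\le2\Lambda$. This operator commutes with $\Pi_k$ and agrees with $\A_{G_k}$ on $V_k\otimes\Z$. On the orthogonal complement, $\A_{G_k}$ is the identity. So $\A_{G_k}$ is invertible and $\|\A_{G_k}^{-1}\|\le2\Lambda$.

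Apply Lemma \ref{decay} with $\Lambda'=2\Lambda$ to (\ref{transfer}). Since $f_0-\mathcal E\Pi_1^\perp\xi\in V_1\otimes\Z$, we obtain
\[
\|\mathcal T_{G_k}-\mathcal T_G\|\le K\varepsilon_k^2,\qquad \|M_{G_k}-M_G\|\le K\varepsilon_k(\varepsilon_k+\|\Pi_1^\perp\xi\|).
\]
For both kernels, $\mathcal T$ and $M$ are bounded by $K$. In (\ref{reduced}), $\mathcal M_G$ is a quadratic expression in $\mathcal T_G$, and $\ell_G$ is a quadratic expression in $(\mathcal T_G,M_G)$. Hence the same two bounds hold for $\mathcal M_{G_k}-\mathcal M_G$ and $\ell_{G_k}-\ell_G$, respectively. For small $\varepsilon_*$ we get $\mathcal M_{G_k}\ge\delta/2$, so Theorem \ref{main}(1) applies to $G_k$. Now (\ref{error}) follows from $\|\hat\alpha_G\|\le K$ and the identities
\begin{gather*}
\hat\alpha_{G_k}-\hat\alpha_G=-\mathcal M_{G_k}^{-1}\big[(\mathcal M_{G_k}-\mathcal M_G)\hat\alpha_G+\ell_{G_k}-\ell_G\big],\\
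J_G(\alpha)-J_G(\hat\alpha_G)=\tfrac12\ip{\mathcal M_G(\alpha-\hat\alpha_G)}{\alpha-\hat\alpha_G}.
\end{gather*}
Finally, by (\ref{HS}), the first condition in (\ref{good}) fails at most $c$ times, and $\varepsilon_k^2\le(c/k)^k$. This proves the remaining assertions.
\end{proof}

\begin{rmk}
The leader's problem on $G_k$ has a finite-dimensional state. Its cost depends on $m$ only through $\Pi_km$, and $(\Pi_km,\bar X^l,\Pi_k\varphi)$ solves (\ref{FB}) with $V_k\otimes\R^{n_1}$ in place of $\mathcal H$. Suppose that (H3) holds and $G$ has no conjugate time. Since $S_t$ depends continuously on the kernel in operator norm, uniformly in $t$, the kernel $G^\circ$ has none when $\beta_k$ is small. The projected system is a restriction of the system for $G^\circ$, so it has none either. Proposition \ref{riccati} then applies to it with the same proof, and gives $\hat\alpha_{G_k}$ through a solvable matrix Riccati equation of size $2n_1\dim V_k+n_2$.

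If $\beta_k=0$, then (\ref{good}) holds and the reduction is exact for all initial data. For $w=\one$ and $V_1=\R\one$, this happens when $G$ has at most $k$ main eigenvalues. The case $k=1$ is the aggregation under (A4) in \cite{CS1}.
\end{rmk}

\subsection{Optimality of the rate}

From now on $w=\one$ and $V_1=\R\one$. For $\theta\in[-1,1]$, consider the following scalar game in Case P with $T=1$:
\begin{equation}\label{test}
\begin{aligned}
&\dd X^{f,u}=\alpha^{f,u}\dd t+\dd W^{f,u},\quad X_0^{f,u}=0,\qquad \dd X^l=\alpha^l\dd t,\quad X_0^l=1,\\
&J^{f,u}=\frac12\E\Big[\int_0^1|\alpha^{f,u}|^2\dd t+\big(X_1^{f,u}-\theta GX_1^{f,u}-X_1^l\big)^2\Big],\\
&J^l=\frac12\E\Big[\int_0^1|\alpha^l|^2\dd t+M_1^2\Big].
\end{aligned}
\end{equation}
It is an instance of the model of \cite{CS1} and satisfies (H1)--(H3). We show below that it has a unique equilibrium on every kernel. Let $\hat\alpha_{G,\theta}$ be the leader's control.

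A {\it surrogate with $k$ types} is a kernel with at most $k$ main eigenvalues. Examples are $G_k$, every step graphon with $k$ steps, and every kernel of rank less than $k$. Define
\[
\mathrm{err}_k(G)=\inf_{G'}\ \sup_{|\theta|\le1}\|\hat\alpha_{G',\theta}-\hat\alpha_{G,\theta}\|,
\]
where $G'$ runs over these surrogates. Thus $G'$ may depend on $G$ in any way, but not on $\theta$.

\begin{thm}\label{lower}
For every graphon $G$ and every $k\ge1$,
\begin{equation}\label{instance}
\frac{\rho_k^2}{3\cdot81^k}\le\mathrm{err}_k(G)\le\rho_k^2,
\end{equation}
and $G_k$ satisfies the upper bound. In particular, $\mathrm{err}_k(G)=0$ if and only if $G$ has at most $k$ main eigenvalues, and $\mathrm{err}_1(G)=0$ if and only if the degree is a.e.\ constant. Moreover,
\begin{equation}\label{minimax}
\frac13(144^2k)^{-k}\le\sup_{G\in\mathcal W_0}\mathrm{err}_k(G)\le(2k)^{-k}.
\end{equation}
\end{thm}

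\begin{proof}
{\it Step 1: the equilibrium.} Here $P_t=1/(2-t)$, and Lemma \ref{best} gives $m_t^u=\frac t2(\theta z_1+\bar X_1^l)$ for an aggregate $z$. Thus $\mathcal N=0$ and $\|\mathcal K\|\le1/\sqrt3$, so the followers' game is well posed on every kernel. At $t=1$ the consistency condition is $(2-\theta G)m_1=\bar X_1^l\one$. Therefore
\[
M_1=h_G(\theta)\Big(1+\int_0^1\E\alpha^l\,\dd t\Big),\qquad h_G(\theta):=\int\frac{\mu_G(\dd\nu)}{2-\theta\nu}\in\Big[\frac13,1\Big].
\]
By Jensen's inequality the optimal control is a constant, and it equals $-h_G^2/(1+h_G^2)$. The derivative of $h^2/(1+h^2)$ lies between $1/2$ and $1$ on $[1/3,1]$. Hence
\begin{equation}\label{compare}
\tfrac12|h_{G'}(\theta)-h_G(\theta)|\le\|\hat\alpha_{G',\theta}-\hat\alpha_{G,\theta}\|\le|h_{G'}(\theta)-h_G(\theta)|.
\end{equation}

{\it Step 2: the upper bound.} Apply Lemma \ref{decay} with $\Z=\R$, $\mathcal K=\theta/2$, $\mathcal N=0$, $\kappa=1/2$, $\Lambda'=2$ and $f=\one/2$. It gives $|h_{G_k}-h_G|\le\rho_k^2$.

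{\it Step 3: the lower bound.} Let $G'$ be a surrogate with $k$ types, and choose $\nu_1,\dots,\nu_k\in[-1,1]$ to include its main eigenvalues. Put
\[
g(\theta)=\prod_{i=1}^k(2-\theta\nu_i),\qquad \omega(\nu)=\prod_{i=1}^k(\nu-\nu_i).
\]
Let $\Delta$ be the divided difference at the points $\theta_j=\cos(j\pi/2k)$, $0\le j\le2k$:
\[
\Delta f=\sum_{j=0}^{2k}\frac{f(\theta_j)}{\prod_{i\ne j}(\theta_j-\theta_i)}.
\]
It annihilates polynomials of degree less than $2k$, and in particular $g^2h_{G'}$. Its weights have the signs $(-1)^j$, which are the values of the Chebyshev polynomial of degree $2k$ at $\theta_j$. The sum of their moduli is therefore the leading coefficient $2^{2k-1}$ of that polynomial. Since $|g|\le3^k$ on $[-1,1]$,
\begin{equation}\label{dd1}
\Delta(g^2h_G)\le2^{2k-1}9^k\sup_{|\theta|\le1}|h_G-h_{G'}|.
\end{equation}
For $\nu\ne0$, the function $(g(\theta)^2-g(2/\nu)^2)/(2-\theta\nu)$ is a polynomial in $\theta$ of degree less than $2k$. Also $\Delta[(a-\theta)^{-1}]=\prod_j(a-\theta_j)^{-1}$. It follows that
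\[
\Delta\Big[\frac{g(\theta)^2}{2-\theta\nu}\Big]=\frac{g(2/\nu)^2\nu^{2k}}{\prod_j(2-\theta_j\nu)}=\frac{4^k\omega(\nu)^2}{\prod_j(2-\theta_j\nu)}\ge\frac{4^k\omega(\nu)^2}{3^{2k+1}},\qquad 0<|\nu|\le1.
\]
The resulting inequality extends to $\nu=0$ by continuity. Integrating against $\mu_G$ and using Proposition \ref{lanczos}(2), we get $\Delta(g^2h_G)\ge4^k3^{-2k-1}\rho_k^2$. With (\ref{dd1}) this gives $\sup|h_G-h_{G'}|\ge\frac23\,81^{-k}\rho_k^2$. Now (\ref{compare}) completes the proof of (\ref{instance}), and Proposition \ref{lanczos}(2) gives the two equivalences.

{\it Step 4: the worst graphon.} The upper bound in (\ref{minimax}) follows from (\ref{HS}). For the lower bound, let $n$ be the power of $2$ with $k\le n<2k$. The Rudin--Shapiro signs $\epsilon_1,\dots,\epsilon_n\in\{\pm1\}$ satisfy $|\sum_{j=1}^n\epsilon_je^{ijx}|\le\sqrt{2n}$ for all real $x$ \cite{Ru}. Set
\[
\Xi(u,u')=\sum_{j=1}^n\epsilon_j\cos(j\pi u)\cos((j-1)\pi u'),\qquad G(u,u')=\frac12+\frac{\Xi(u,u')+\Xi(u',u)}{8\sqrt k}.
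\]
The $j$-th product of cosines equals $\frac12\operatorname{Re}\big(e^{-i\pi u'}e^{ij\pi(u+u')}+e^{i\pi u'}e^{ij\pi(u-u')}\big)$. So $|\Xi|\le\sqrt{2n}\le2\sqrt k$, and $G$ is a graphon. In the orthonormal system $\phi_0=\one$, $\phi_j=\sqrt2\cos(j\pi\,\cdot)$, it is tridiagonal, and its first $n$ off-diagonal entries have modulus at least $1/(16\sqrt k)$. Hence $V_j$ is spanned by $\phi_0,\dots,\phi_{j-1}$ and $\beta_j\ge1/(16\sqrt k)$ for $j\le k$. Thus $\rho_k^2\ge(256k)^{-k}$, and (\ref{instance}) gives (\ref{minimax}).
\end{proof}

\begin{rmk}\label{truncation}
Spectral truncation does not achieve this rate. Let $\gamma=(128k)^{-1/2}$ and
\[
G(u,u')=\frac12+\gamma\big(\phi_1(u)+\phi_1(u')\big)+\frac1{8k}\sum_{j=2}^{k+1}\phi_j(u)\phi_j(u').
\]
This is a graphon with two main eigenvalues $\nu_\pm$, so $G_2$ is exact. They satisfy $\nu_++\nu_-=1/2$ and $\nu_+\nu_-=-\gamma^2$. Hence $\gamma^2\le|\nu_-|\le2\gamma^2<1/(8k)$, and $\mu_G(\{\nu_-\})=|\nu_-|/(\nu_+-\nu_-)\ge\gamma^2$. Keeping the $k$ eigenvalues of largest modulus retains $\nu_+$ and replaces $\nu_-$ by $0$. This changes $h_G(1)$ by at least $\gamma^4/6$. By (\ref{compare}), the leader's control changes by at least a constant times $k^{-2}$.
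\end{rmk}

\section{Concluding remarks}

In the game of \cite{CS1} with positive definite control weights, constant degree is not needed for a Stackelberg-Nash equilibrium. An optimistic equilibrium exists on any graphon as soon as the followers can respond to one control of the leader. What constant degree provides is an exact reduction to one type. The numbers $\rho_k^2$ measure how far a graphon is from admitting a reduction to $k$ types, and they never exceed $(2k)^{-k}$.

Some restrictions remain. The reduction uses the product structure in (\ref{AG}), and so needs coefficients that are independent of the label. In Case C, the absence of conjugate times is proved only to be sufficient for well-posedness. The Riccati equation (\ref{ric-l}) is solved under (H3); indefinite weights of the leader are covered only by Theorems \ref{main}(1) and \ref{upper}. The lower bound concerns the family (\ref{test}) and leaves a gap exponential in $k$. Games with finitely many followers are not treated here.

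\end{document}
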